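# A Short Proof that Two-Sided Disjunctions are Efficiently Learnable from Few Noisy Labels

Claude

*Autonomous unpublished manuscript*

Balcan, Berlind, Ehrlich and Liang (2013, supplementary material, Theorem 5) showed that two-sided disjunctions can be learned in polynomial time from unlabeled data and a few noisy labels, provided that no non-indicator is rare. We give a simpler proof of this guarantee, using a different algorithm. The proof yields smaller sample bounds and does not need the proviso. Its only outside ingredients are Markov's inequality and two textbook properties of depth-first search.

## 1. Bounding the Number of Components

Our first lemma relates the graph of the unlabeled data to the number of compatible hypotheses. We begin with the notation.

An example is a subset $x$ of a set $V$ of $n$ variables. A *two-sided disjunction* is a pair $h=(h_+,h_-)$ of disjoint subsets of $V$, whose members are its positive and negative *indicators*. The other variables are its *non-indicators*. It labels $x$ with $+1$ if $x$ meets $h_+$ and with $-1$ otherwise. It is *compatible* with $x$ if $x$ meets exactly one of $h_+$ and $h_-$. For a distribution $D$ on examples, $C_{D,\chi}(\epsilon)$ is the set of two-sided disjunctions that are compatible with $x\sim D$ with probability at least $1-\epsilon$. We fix $0<\epsilon,\delta<1$ and write

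$$H=\log_2|C_{D,\chi}(\epsilon)|.$$

The target $h^*$ is a two-sided disjunction that is compatible with $x\sim D$ almost surely. Its set $K$ of non-indicators has size at most $k$. The unlabeled sample $U$ consists of $m_u$ independent draws from $D$. The *commonality graph* $G=G_{\rm com}(U)$ has vertex set $V$, and joins two variables if some example in $U$ contains both.

The count below comes from Lemma 1 of Balcan et al. (2013). We replace their edge-by-edge estimate with the usual union bound over hypotheses (Balcan & Blum, 2010).

**Lemma 1.** *Let $T$ be the number of connected components of $G\setminus K$. If $m_u\ge\frac1\epsilon\left(n+\ln\frac2\delta\right)$, then $T\le H$ with probability at least $1-\delta/2$.*

*Proof.* The indicators in any example of $U$ form a nonempty clique, so they lie in one component of $G\setminus K$. Assigning signs to the components therefore gives $2^T$ hypotheses that have non-indicator set $K$ and are compatible with all of $U$.

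At most $2^n$ hypotheses have non-indicator set $K$. Each one outside $C_{D,\chi}(\epsilon)$ is compatible with all of $U$ with probability at most $e^{-\epsilon m_u}\le 2^{-n}\delta/2$. So with probability at least $1-\delta/2$, all $2^T$ hypotheses belong to $C_{D,\chi}(\epsilon)$. □

## 2. Few Connected Sets Cover All Indicators

The next lemma provides a short list of connected sets, computed without labels, a few of which make up $V\setminus K$ whatever $K$ may be. It is an interval version of the structure that Kosinas (2023) uses to answer connectivity queries under vertex failures.

Number the vertices $1,\dots,n$ in the order in which a depth-first search of $G$ first visits them, restarting the search in each component. The search forest has two standard properties (Tarjan, 1972):

- (a) The descendants of a vertex $u$, including $u$ itself, form an interval that starts at $u$.
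- (b) Every edge of $G$ joins a vertex to one of its descendants.

Let $\mathcal B$ consist of the connected components of all induced subgraphs $G[I\cup J]$, where $I$ and $J$ are intervals, possibly equal. A member of $\mathcal B$ is determined by four endpoints and one vertex, so $|\mathcal B|\le n^5$.

**Lemma 2.** *If $|K|\le k$ and $G\setminus K$ has $T$ components, then $V\setminus K$ is a union of at most $T+k^2$ members of $\mathcal B$.*

*Proof.* We first show that if an interval $I$ lies entirely before an interval $J$, then all edges between them lie in one component of $G[I\cup J]$. Take two such edges $uv$ and $u'v'$, with $u\le u'$ in $I$. By (b), $v$ is a descendant of $u$. Since $u\le u'<v$, property (a) shows that $u'$ is one too. Numbers increase along the tree path from $u$ to $u'$, so this path stays in $I$ and connects the two edges.

Now split $V\setminus K$ into at most $k+1$ disjoint intervals. For each pair $I,J$ of them joined by an edge, choose the component just found. This gives at most $\binom{k+1}2\le k^2$ sets. Choose also each component of $G\setminus K$ that lies within a single one of these intervals $I$. There are at most $T$ of them, and each is a component of its $G[I]$. All chosen sets belong to $\mathcal B$ and avoid $K$.

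Let $v\notin K$ lie in the interval $I$. If its component in $G\setminus K$ stays within $I$, that component was chosen. Otherwise, follow a path in $G\setminus K$ from $v$ until it first leaves $I$, say into $J$. This path shows that $v$ is in the set chosen for $I,J$. □

## 3. Learning under Random Classification Noise

We now add a labeled sample $L$ of $m_l$ independent pairs $(x,y)$, drawn independently of $U$. Here $x\sim D$, and given $x$ the label $y$ is $-h^*(x)$ with probability $\alpha<1/2$ and $h^*(x)$ otherwise. For a classifier $h$, let

$$\mathsf{err}_D(h)=\Pr[h(x)\ne y],\qquad d(h,h^*)=\Pr[h(x)\ne h^*(x)].$$

The goal is $\mathsf{err}_D(h)\le\alpha+\epsilon$. Since $\mathsf{err}_D(h)\le\alpha+d(h,h^*)$, it is enough to achieve $d(h,h^*)\le\epsilon$. Section 3.1 does this, and Section 3.2 compares the result with the original theorem.

### 3.1. The Semi-supervised Algorithm

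The algorithm of Balcan et al. repeatedly tests a hypothesis and repairs it, by labeling a component or deleting a non-indicator. Lemma 2 lets us replace this search with a weighted vote.

First, we turn each $B\in\mathcal B$ and each sign $\sigma\in\{-1,1\}$ into a *rule* $r$, with $r(x)=\sigma$ if $x$ meets $B$ and $r(x)=0$ otherwise. The rule is *awake* on $x$ if $r(x)\ne0$. It is *sound* if $r(x)\in\{0,h^*(x)\}$ almost surely. By the two lemmas, a few sound rules cover almost every example.

Then we make one pass over $L$, letting the awake rules vote and shifting weight among them. A sound rule tends to gain weight when the vote contradicts it. Its weight cannot exceed $1$, so this happens rarely.

This voting technique is known. The update is the Bayes algorithm for specialists of Freund et al. (1997); see also Blum (1997). Herbster and Robinson (2019) use specialists on intervals of a depth-first order, following the linearization of Herbster et al. (2008). Their bounds count cut edges, whereas ours must count separating vertices, which is the purpose of Lemma 2. Batch guarantees for specialists appear in Tosh and Hsu (2022) and, with fast rates, in Sun et al. (2026) and Okoroafor (2026). The last of these also uses an exponential supermartingale and a majority vote. We prove directly the bound that we need.

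**Algorithm 1** Learning Two-Sided Disjunctions by a Vote of Connected Sets

> **Input:** unlabeled data $U$, labeled data $L=((x_1,y_1),\dots,(x_m,y_m))$, noise rate $\alpha$
>
> 1. Compute $G=G_{\rm com}(U)$, the family $\mathcal B$, and its $N=2|\mathcal B|$ rules.
> 2. Set $\gamma=\frac12-\alpha$, and set $w_1(r)=1/N$ for every rule $r$.
> 3. For $t=1,\dots,m$, define the functions
> $$\mu_t(x)=\frac{\sum_r w_t(r)\,r(x)}{\sum_r w_t(r)\,|r(x)|},\qquad h_t(x)=\operatorname{sign}\mu_t(x).$$
> For each rule awake on $x_t$, set
> $$w_{t+1}(r)=w_t(r)\,\frac{1+\gamma y_t\,r(x_t)}{1+\gamma y_t\,\mu_t(x_t)},$$
> and leave the other weights unchanged.
>
> **Output:** the majority vote $h=\operatorname{sign}(h_1+\dots+h_m)$

We take $\mu_t(x)=0$ if no rule is awake on $x$, and $\operatorname{sign}0=1$.

**Theorem 3.** *Let $D$ be any distribution, and let the target $h^*$ have at most $k$ non-indicators. If*

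$$m_u\ge\frac1\epsilon\left(n+\ln\frac2\delta\right)\qquad\text{and}\qquad m_l\ge\frac{80\,\bigl(k^2+\log_2|C_{D,\chi}(\epsilon)|\bigr)}{\epsilon\,(1-2\alpha)^2}\,\ln\frac{2n}\delta,$$

*then with probability at least $1-\delta$ the output of Algorithm 1 satisfies $d(h,h^*)\le\epsilon$, and hence $\mathsf{err}_D(h)\le\alpha+\epsilon$. Both the algorithm and the evaluation of $h$ take polynomial time.*

*Proof.* **Reducing to Few Sound Rules:** By Lemma 1, $T\le H$ with probability at least $1-\delta/2$. Fix such a sample $U$, which also fixes the rules.

Adjacent indicators occur in a common example, so they have the same sign. Each set in the cover from Lemma 2 is connected and avoids $K$, so it consists of indicators of one sign and gives a sound rule. Almost every example contains an indicator. We thus have a set $S$ of at most $H+k^2$ sound rules, at least one of which is awake on almost every $x$.

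**Bounding the Error on One Rule:** The weights stay positive because $\gamma\le1/2$. By the definition of $\mu_t$, each update preserves the total weight of the awake rules. Hence every weight is at most $1$.

Fix a sound rule $r$, and let

$$e_t(r)=\Pr_{x\sim D}\bigl[r(x)\ne0\ \wedge\ h_t(x)\ne h^*(x)\bigr].$$

This quantity is determined by the first $t-1$ labeled examples. Condition on those examples, and on a value of $x_t$ on which $r$ is awake. Put $\xi=y_th^*(x_t)$ and $a=\mu_t(x_t)h^*(x_t)$. Since $r(x_t)=h^*(x_t)$ and $\xi^2=1$,

$$\frac{w_t(r)}{w_{t+1}(r)}=\frac{1+\gamma a\xi}{1+\gamma\xi}=1-(1-a)\,\frac{\gamma(\xi-\gamma)}{1-\gamma^2}.$$

We have $\mathbb E\,\xi=2\gamma$ and $a\le1$, so this ratio has expectation at most $1-\gamma^2(1-a)$. That is always at most $1$. If $h_t(x_t)\ne h^*(x_t)$, then $a\le0$ and it is at most $1-\gamma^2$. When $r$ is not awake, the ratio equals $1$. Averaging over $x_t$ gives

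$$\mathbb E\left[\frac{w_t(r)}{w_{t+1}(r)}\ \Big|\ \text{the first }t-1\text{ examples}\right]\le1-\gamma^2e_t(r)\le\exp\bigl(-\gamma^2e_t(r)\bigr).$$

It follows that

$$Z_t=\frac{\exp\bigl(\gamma^2\sum_{i\le t}e_i(r)\bigr)}{w_{t+1}(r)}$$

satisfies $\mathbb E Z_m\le\mathbb E Z_{m-1}\le\dots\le Z_0=N$.

Now apply Markov's inequality and a union bound over the at most $N\le2n^5$ sound rules. Except with probability $N^2\left(\frac{\delta}{2n}\right)^{10}\le\delta/4$, each of them has $Z_m\le(2n/\delta)^{10}$. Since $w_{m+1}(r)\le1$, every sound rule then satisfies

$$\sum_{t=1}^m e_t(r)\le\frac{10}{\gamma^2}\ln\frac{2n}\delta .$$

**Generalization Error:** Wherever $h$ disagrees with $h^*$, so do at least half of $h_1,\dots,h_m$. The rules in $S$ cover almost every example, so

$$d(h,h^*)\le\frac2m\sum_{t=1}^m d(h_t,h^*)\le\frac2m\sum_{r\in S}\sum_{t=1}^m e_t(r)\le\frac{20\,(H+k^2)}{\gamma^2m}\ln\frac{2n}\delta\le\epsilon .$$

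The last step uses $m=m_l$ and $\gamma=(1-2\alpha)/2$. The failure probabilities add up to less than $\delta$.

**Running Time:** Listing $\mathcal B$ takes at most $n^4$ computations of connected components. Training, or evaluating $h$ once, takes $O(mN)$ rule evaluations and arithmetic operations.

To keep the bit lengths polynomial as well, round each update factor down to a multiple of $1/(6m)$. The weights still sum to at most $1$. Each factor is at least $1/3$, so it loses at most a $1/(2m)$ fraction of its value. The bound on $\mathbb E Z_m$ therefore grows by a factor of at most $(1-\frac1{2m})^{-m}\le2$. This turns $\delta/4$ into $\delta/2$, and the total failure probability remains at most $\delta$. □

### 3.2. Recovering the Original Theorem

Let $\epsilon_0$ be the smallest probability with which a non-indicator appears in an example. Theorem 5 of Balcan et al. (2013) achieves $\mathsf{err}_D(h)\le\alpha+\epsilon$ with probability $1-\delta$ in polynomial time, using $m_u=O(\frac{n^2}\epsilon\log\frac n\delta)$ and

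$$m_l=O\left(\frac{k+H}{(1-2\alpha)^2}\left[\frac1{\epsilon_0}+\frac{k^3}{\epsilon^3}+\frac H\epsilon\right]\log^2\frac n\delta\right).$$

Exchanging the two sides of $h^*$ gives a second compatible hypothesis, so $H\ge1$. For every integer $k\ge0$ we then have

$$\frac{k^2+H}\epsilon\le\frac{k^4}{\epsilon^3}+\frac{H^2}\epsilon\le(k+H)\left[\frac{k^3}{\epsilon^3}+\frac H\epsilon\right].$$

Our bound on $m_u$ is also smaller, so Theorem 3 gives their guarantee over its whole range of parameters. In both theorems the output is an efficiently computable classifier that need not be a two-sided disjunction. Their hardness, active learning and proper learning theorems are separate results, which we do not treat.

The original proof follows up to $k+T$ rounds of testing and repair on fresh samples, with two cases in each round. It needs separate concentration estimates for the stopping test, the frequencies of non-indicators, the votes on variables and on components, and the test that exposes a non-indicator. Here Lemma 2 and one application of Markov's inequality replace all of these steps.

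Algorithm 1 never has to detect a non-indicator, which is why $\epsilon_0$ disappears. It also does not take $k$, $T$, $\epsilon$ or $\delta$ as input. Finally, the bound on $d(h,h^*)$ uses the noise only through $\mathbb E\,\xi\ge2\gamma$. It therefore still holds when the flip probability depends on $x$ and $\alpha$ is only an upper bound on it.
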